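# Adaptive Link Selection When Users Change Asynchronously: Lower Bounds and a Near-Optimal Max-Weight Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Wijewardena, Neely and Luo showed how to match $n$ users to $m$ unreliable channels, from success/failure feedback, with utility gap $O(\sqrt{\log T/T})$ on any window of $T$ slots in which no link changes. We determine how far this guarantee extends when users and channels change at different times. The benchmark is the time average of the instantaneous optimal utility.

We first give an example on which their algorithm loses the square-root rate. Take sum throughput and $n=m=s\ge64$, and let each user change at most twice in the window. Assume an inverse-polynomial mixing parameter, an accurate inner solver, and $T$ at least of order $s\log s$. Then, for every step size, their Adaptive MAC algorithm has worst-case gap $\tilde\Omega(\min\{(s/T)^{1/3},s/\sqrt T\})$ per user.

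This loss is avoidable. For windows with at most $C$ changes, each confined to one user or one channel, the minimax gap over monotone concave $1$-Lipschitz utilities is $\tilde\Theta(\min\{k,\sqrt{nm(C+k)/T}\})$, where $k=\min\{n,m\}$ and $nm\ge2$. A deterministic max-weight rule that knows $T$ and $C$ attains it. In the example, its gap is $\tilde O(\sqrt{s/T})$ per user, the same as when nothing changes.

## I. Introduction

A controller serves $n$ users over $m$ channels in slots $t=1,2,\dots$. A *link* is a user-channel pair $e=(i,j)$. In slot $t$ the controller plays a matching $Y(t)\in\{0,1\}^{n\times m}$. Link $e$ has a success indicator $S_e(t)$ with unknown mean $q_e(t)$, and the indicator is observed only if the link is played. User $i$ receives $X_i(t)=\sum_jY_{i,j}(t)S_{i,j}(t)$.

Let $\phi$ be a concave utility, and let $\phi^{\rm opt}(q)$ be the best utility attainable when the probabilities are fixed at $q$. For a window $\mathcal T=[T_0:T_0+T-1]$, define

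$$
\mathrm{Gap}(\mathcal T)=\frac1T\sum_{t\in\mathcal T}\phi^{\rm opt}(q(t))-\phi\Big(\frac1T\sum_{t\in\mathcal T}\mathbb E\{X(t)\}\Big). \tag{1}
$$

Call a window *frozen* if $q(t)$ is constant on it. The Adaptive MAC algorithm of [1] has gap $O(\sqrt{\log T/T})$ on every frozen window of length $T$, whatever happened earlier.

Large systems have few long frozen windows. If each of $n$ users moves once every $T$ slots, at its own time, the system is typically frozen for only $T/n$ slots. We ask which of these two time scales governs the achievable gap.

### A. Local changes

A *line* is the set of all links of one user, or of one channel. For $t\in[T_0+1:T_0+T-1]$, let $c(t)$ be the smallest number of lines that cover the links with $q_e(t)\ne q_e(t-1)$. The *number of local changes* in the window is $\sum_tc(t)$. One local change may alter an entire line by arbitrary amounts.

A window is *staggered* if, for each user, that user's probabilities change in at most two of these slots. A staggered window has at most $2n$ local changes.

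### B. Related work

The closest work is [1], which combines EXP3.S [2] with virtual queues. For $n=m=s$, one can cut a staggered window at its change slots, retune the algorithm, and apply [1, Theorem 1] to each piece. This gives a gap of $\tilde O(s/\sqrt T)$ per user.

The square-root bounds for piecewise-stationary semi-bandits in [4], [5], [6] also count the stationary segments of the whole system. For example, MASTER [6] applied to combinatorial UCB [7] gives $\tilde O(\sqrt{k\,nm(C+1)/T})$ for sum throughput, when $C$ changes occur in distinct slots. For $C\ge k$, our bound is smaller by a factor of order $\sqrt k$, and it covers concave utilities and arbitrary starting times. Unlike MASTER, our algorithm needs an upper bound on $C$.

Restarting only the affected arms, or groups of arms, is studied in [8], [9]. Those bounds depend on reward gaps and change sizes. The known gap-free bounds for a single sliding window decay as $T^{-1/3}$ [5], [6].

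We use several earlier ideas.

- Exploration on many time scales appears in [6], [10], and a minimum of confidence bounds over window lengths appears in [11].
- The virtual queues follow [12]. Driving the utility optimization with optimistic values follows [13].
- Theorem 2 uses the change-of-measure argument of [2]. Theorem 4 hides short improvements on bad links, in the spirit of [3].
- The ring in Lemma 4 is the folklore example of a perfect matching that a small update changes completely.

**Table I.** Gap per user on staggered windows, for sum throughput and $n=m=s$. Logarithmic factors are omitted.

| Algorithm | Source | Bound |
|---|---|---|
| Adaptive MAC | [1], applied piecewise | $O(s/\sqrt T)$ |
| MASTER with combinatorial UCB, $T_0=1$ | [6], [7] | $O(s/\sqrt T)$ |
| Adaptive MAC, any step size | Theorem 1 | $\Omega(\min\{(s/T)^{1/3},s/\sqrt T\})$ |
| Local MAC | Theorem 3 | $O(\sqrt{s/T})$ |
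| Any algorithm, $T\ge6s$ | Theorem 4 | $\Omega(\sqrt{s/T})$ |

### C. Our Contributions

1. **A cube-root barrier for Adaptive MAC.** Under the conditions given in the abstract, no step size lets Adaptive MAC keep its rate on staggered windows (Theorem 1). For $T\ge s^4$, the piecewise bound above is tight for that algorithm up to logarithms.
2. **The minimax gap under local changes.** Theorems 2 and 3 determine the best gap for given $n,m,C,T$, up to a factor $O(\log^{3/2}(nmT))$. In this sense, $k$ local changes at different times cost no more than one change of the whole system.
3. **Special cases.** For staggered windows and large enough $T$, we find the optimal gap up to logarithms for two utilities (Theorem 4). For sum throughput it is $n\sqrt{m/T}$. For the utility $\sum_i\ln(1+\beta x_i)$ of [1], with $\beta\ge1$, it is $n\sqrt{\beta m/T}$.

### D. Notation

We write $k=\min\{n,m\}$ and $s=\max\{n,m\}$, so that $ks=nm$. Inner products, norms and inequalities of matrices are entrywise. The history before the decision of slot $t$ is $\mathcal H(t)$. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log(nmT)$.

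### E. Definitions and Preliminaries

Let $\mathcal D$ be the set of $s\times s$ doubly stochastic matrices, and let $U\in\mathcal D$ have all entries $1/s$. For $R,P\in\mathcal D$ with $P>0$, put

$$
H(R,P)=-\sum_eR_e\ln P_e,\qquad D(R\|P)=H(R,P)-H(R,R),
$$

with $0\ln0=0$. We use two standard facts [1, Lemmas 2 and 3]. The first is Pinsker's inequality, $D(R\|P)\ge\|R-P\|_1^2/(2s)$. The second is that if $\tilde P$ minimizes $\langle G,\cdot\rangle+D(\cdot\|P)$ over $\mathcal D$, then for all $R\in\mathcal D$,

$$
\langle G,\tilde P\rangle+D(\tilde P\|P)\le\langle G,R\rangle+D(R\|P)-D(R\|\tilde P). \tag{2}
$$

### F. Assumptions

**A1.** The utility $\phi:[0,1]^n\to\mathbb R$ is known and concave. For some $B>0$, it satisfies $0\le\phi(x')-\phi(x)\le B\|x'-x\|_1$ whenever $x\le x'$.

**A2.** The sequence $q(1),q(2),\dots$ is fixed in advance, and the $S_e(t)$ are independent Bernoulli variables.

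## II. Problem Setup

An algorithm chooses $Y(t)$ from past feedback and private randomness. It may know $T$ and a bound on the number of local changes. It knows neither $T_0$ nor where and when the changes occur. The sequence $q(\cdot)$ is unrestricted outside the window.

Let $\mathcal P$ be the convex hull of the matchings. For $P\in\mathcal P$, put $x_i(q,P)=\sum_jq_{i,j}P_{i,j}$. The benchmark in (1) is

$$
\phi^{\rm opt}(q)=\max_{P\in\mathcal P}\phi(x(q,P)). \tag{3}
$$

On a frozen window, (1) is exactly the quantity bounded in [1]. For a linear utility, it is the dynamic regret per slot.

## III. Intuition Behind the Results

Adaptive MAC stores a fractional matching and moves it in steps of size about $r$. Suppose that $\ell$ users form a ring in which each user has two good channels. One link outage can force all $\ell$ users to shift. Only one of them sees failures, so the shift takes about $\ell/r$ slots.

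If the outages visit the users in turn, each user changes only twice, but the ring must shift every $T/\ell$ slots. For $\ell\approx\sqrt{rT}$ the algorithm cannot keep up, and it loses about $1/\sqrt{rT}$ per user. On the other hand, step size $r$ causes exploration that costs about $rs$ per user, even on frozen windows. The two losses balance at $(s/T)^{1/3}$.

The outage changes much of the optimal matching but only one probability. This suggests storing estimates of links and recomputing the matching in every slot. Section VI builds an index for each link whose underestimate, $\rho$ slots after that link last changed, is $O(A/\rho)$ for a parameter $A$. A matching meets a line at most once, so each local change adds only $O(A\log T)$ to the total underestimate.

## IV. A Lower Bound for Adaptive MAC

In this section $n=m=s$ and $\phi(x)=\sum_ix_i$. Adaptive MAC [1, Algorithm 1] has parameters $V,\eta,\theta,\varepsilon$. It starts from $P(1)=U$ and $Q(1)=0$. In slot $t$ it plays a random permutation matrix with conditional mean $P(t)$, and then sets

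$$
\begin{aligned}
G_{i,j}(t)&=\eta\,Q_i(t)\,(1-S_{i,j}(t))\,Y_{i,j}(t)/P_{i,j}(t),\\
\tilde P(t+1)&=\arg\min_{P\in\mathcal D}\big[\langle G(t),P\rangle+D(P\|P(t))\big],\\
P(t+1)&=(1-\varepsilon)\hat P(t+1)+\varepsilon U,\\
Q(t+1)&=[Q(t)+\gamma(t+1)-X(t)]_+ .
\end{aligned}
$$

Here $\hat P(t+1)\in\mathcal D$ is the output of the inner solver, and it satisfies $\hat P(t+1)\ge e^{-\theta/s}\tilde P(t+1)$. For this utility, $\gamma_i(t+1)\in[0,1]$ equals $1$ if $Q_i(t)<V$ and $0$ if $Q_i(t)>V$. The objective above differs from the one in [1] only by scaling and an additive constant.

**Theorem 1.** Let $s\ge64$, $V>0$, $\eta>0$, $\varepsilon\in(0,1/2]$ and $0\le\theta\le\varepsilon s$. Put $\Lambda=\ln(s/\varepsilon)$ and let $T\ge s\Lambda$. There are a sequence $q(\cdot)$ and a staggered window $\mathcal T$ of length $T$ on which Adaptive MAC has

$$
\frac{\mathrm{Gap}(\mathcal T)}{s}\ \ge\ \frac1{51200}\min\Big\{\Big(\frac{s}{\Lambda T}\Big)^{1/3},\ \frac{s}{\sqrt{\Lambda T}}\Big\}.
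$$

The tuning in [1] takes $\varepsilon$ and $\theta$ of order $1/T$, for which $\Lambda=O(\log(sT))$.

### A. Preliminary Lemma

Put $r=\eta(V+1)$. A queue above $V$ cannot grow, so $Q_i(t)\le V+1$. Also, $P_e(t)\ge\varepsilon/s$. Hence

$$
\mathbb E\{G_e(t)\mid\mathcal H(t)\}\le r(1-q_e(t)),\qquad 0\le H(R,P(t))\le s\Lambda. \tag{4}
$$

**Lemma 1.** On every sample path and for every $R\in\mathcal D$,

$$
H(R,P(t+1))\le H(R,P(t))+\langle G(t),R-\tilde P(t+1)\rangle+3\varepsilon s-\frac\varepsilon s\sum_e\frac{R_e}{P_e(t+1)}.
$$

*Proof.* By (2),

$$
H(R,\tilde P(t+1))\le H(R,P(t))+\langle G(t),R-\tilde P(t+1)\rangle.
$$

Replacing $\tilde P$ by $\hat P$ on the left adds at most $\theta\le\varepsilon s$. At time $t+1$, the mixing step gives

$$
\ln P_e-\ln\hat P_e=\ln(1-\varepsilon)-\ln\Big(1-\frac{\varepsilon}{sP_e}\Big)\ge-2\varepsilon+\frac{\varepsilon}{sP_e}.
$$

Multiply this by $R_e$ and sum over $e$. ∎

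### B. Analysis of the Algorithm

Let $g$ be the supremum of $\mathrm{Gap}(\mathcal T)/s$ over all sequences and all staggered windows of length $T$. Lemmas 2–4 assume the hypotheses of Theorem 1 and $g\le1/2000$. Write $F(t)=\sum_{i\ne j}P_{i,j}(t)$ for the off-diagonal mass.

The first two lemmas use only frozen windows. They show that a small gap forces a small mixing parameter and a small step size.

**Lemma 2.** We have $\varepsilon\le8gr$.

*Proof.* Let $q(t)$ be the identity matrix for all $t$, and take the window $[2:T+1]$. Its gap is the average of $\mathbb E\{F(t)\}$, so this average is at most $gs$. By the Cauchy–Schwarz inequality on the $s(s-1)$ off-diagonal entries,

$$
\frac\varepsilon s\sum_e\frac{U_e}{P_e(t)}\ge\frac{\varepsilon(s-1)^2}{F(t)}\ge\frac{\varepsilon s^2}{4F(t)}.
$$

Sum Lemma 1 with $R=U$ over $t\in[1:T]$. We have $H(U,P(T+1))\ge H(U,U)=H(U,P(1))$, and $\mathbb E\langle G(t),U\rangle\le rs$ by (4). Jensen's inequality then gives

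$$
\frac{\varepsilon s^2}{4gs}\le\frac1T\sum_{t=2}^{T+1}\mathbb E\Big\{\frac{\varepsilon s^2}{4F(t)}\Big\}\le(r+3\varepsilon)s.
$$

Thus $\varepsilon\le4gr+12g\varepsilon$. Since $12g\le1/2$, the claim follows. ∎

**Lemma 3.** We have $r\le\max\{65\Lambda/T,\ 2^{14}g\Lambda/s\}$.

*Proof.* Let $q(t)=0$ in the first $\lceil V\rceil$ slots, and let $q(t)$ be half the identity matrix afterwards. Take the window that starts in slot $\lceil V\rceil+1$. Its gap is half the average of $\mathbb E\{F(t)\}$, so $\sum_{t\in\mathcal T}\mathbb E\{F(t)\}\le2gsT$.

Put $\tau=\lceil64\Lambda/r\rceil$. If $\tau\ge T$, then $r<64\Lambda/(T-1)\le65\Lambda/T$, as required. Otherwise the window contains at least $T/(4\tau)$ disjoint blocks of $\tau+1$ slots. One of them, say $[t_1:t_1+\tau]$, satisfies

$$
Z:=\sum_{t=t_1}^{t_1+\tau}\mathbb E\{F(t)\}\le8gs\tau.
$$

**Claim.** For $t\in\mathcal T$,

$$
\mathbb E\langle G(t),\tilde P(t+1)\rangle\ge\frac r2\Big(\frac s4-\frac12\mathbb E\{F(t)\}-4\,\mathbb E\{F(t+1)\}\Big). \tag{5}
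$$

To prove this, we first check that $Q_i(t)\ge(V+1)/2$ whenever user $i$ failed in slot $t-1$. Every queue enters the window at $\lceil V\rceil$. If $V\ge1$, the queue never falls below $V-1$ afterwards, and any failure leaves it at $V$ or more. If $V<1$, the queue stays in $\{0,1\}$ and equals $1$ after a failure.

Each user fails in slot $t-1$ with probability at least $1/2$. So, in expectation, at least $s/2-\mathbb E\{F(t)\}$ users have $\eta Q_i(t)\ge r/2$ and play their diagonal link in slot $t$. Each of these users fails with conditional probability $1/2$, and then $G_{i,i}(t)\ge r/2$.

For any set of users, the sum of their entries $\tilde P_{i,i}(t+1)$ is at least the size of the set minus the off-diagonal mass of $\tilde P(t+1)$. That mass is at most $4F(t+1)$, because $P(t+1)\ge\frac12e^{-1/2}\tilde P(t+1)$. This proves (5).

We now apply Lemma 1 with a comparator that avoids the off-diagonal links already played. From slot $t_1$ on, *mark* a pair $\{i,j\}$ of distinct users once $(i,j)$ or $(j,i)$ is played. Let $N(t)$ be the number of pairs marked before slot $t$, so that $\mathbb E\{N(t)\}\le Z$ within the block. Define $R(t)\in\mathcal D$ to have off-diagonal entries $1/s$ on unmarked pairs and $0$ on marked pairs. Its trace is $1+2N(t)/s$.

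Marking a pair moves mass $2/s$ to the diagonal. Therefore

$$
H(R(t+1),P(t))\le H(R(t),P(t))+\frac{2\Lambda}{s}\big(N(t+1)-N(t)\big).
$$

These increments total at most $s\Lambda$.

The matrix $R(t+1)$ vanishes on every off-diagonal link played in slot $t$. If $(i,i)$ is played, then no other link in row $i$ or column $i$ is played, so $R_{i,i}(t+1)=R_{i,i}(t)$. Hence, by (4),

$$
\mathbb E\langle G(t),R(t+1)\rangle=\mathbb E\Big\{\sum_iG_{i,i}(t)R_{i,i}(t)\Big\}\le\frac r2\Big(1+\frac{2Z}s\Big).
$$

Sum Lemma 1 with $R=R(t+1)$ over $t\in[t_1:t_1+\tau-1]$. Using (4), (5) and Lemma 2, we get

$$
0\le2s\Lambda+\frac{r\tau}2\Big(1+\frac{2Z}s\Big)-\frac r2\Big(\frac{s\tau}4-\frac{9Z}2\Big)+24grs\tau.
$$

Divide by $rs\tau$ and use $Z\le8gs\tau$ to obtain

$$
\frac18\le\frac{2\Lambda}{r\tau}+\frac1{2s}+42g+\frac{8g\tau}s\le\frac1{16}+\frac{8g\tau}s.
$$

Thus $\tau\ge s/(128g)\ge2$. It follows that $64\Lambda/r>\tau-1\ge s/(256g)$, which is the second bound. ∎

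The next lemma contains the ring example. It shows that a small gap forces a large step size.

**Lemma 4.** Let $\ell\in[2:s]$ be even, and let $\tau\ge1$ be an integer with $\ell\tau\le T$. If $g\le\tau/(400T)$, then $r\ge\ell/(3\tau)$.

*Proof.* Form $b=\lfloor s/\ell\rfloor$ disjoint groups of $\ell$ users, called rings. Let $M_0$ be the identity matching. Let $M_1$ shift each ring cyclically and fix the remaining users. Then $\|M_0-M_1\|_1=2b\ell\ge s$.

Give the links of $M_0$ and $M_1$ probability $1$ and all other links probability $0$, apart from the following outages. Divide the first $\ell\tau$ slots into $\ell$ phases of length $\tau$. During phase $p$, the $p$-th user of each ring has probability $0$ on its link in $M_{p\bmod2}$. Nothing changes after the last phase begins. Each user has at most one outage, so the window $[1:T]$ is staggered.

Let $M(t)\in\{M_0,M_1\}$ be the matching that is intact in slot $t$, and put $f(t)=\sum_e(1-q_e(t))P_e(t)$. Since $\phi^{\rm opt}(q(t))=s$,

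$$
\sum_{t=1}^T\mathbb E\{f(t)\}\le gsT\le s\tau/400.
$$

The working links of a ring form a path on $2\ell$ vertices, which has only one perfect matching. So a ring with no failure is assigned according to $M(t)$. The same holds for a remaining user that does not fail. A permutation therefore differs from $M(t)$ on at most $\ell$ users per failure, and

$$
\|P(t)-M(t)\|_1\le2\ell f(t). \tag{6}
$$

There are $\ell\tau/2$ disjoint pairs of slots $(t,t+\tau)$ with $t$ in an odd phase. Fix one with $\mathbb E\{f(t)+f(t+\tau)\}\le s/(200\ell)$. Since $M(t)\ne M(t+\tau)$, inequality (6) gives $\mathbb E\|P(t)-P(t+\tau)\|_1\ge0.99s$. By the inequalities of Pinsker and Jensen,

$$
\mathbb E\{D(P(t)\|P(t+\tau))\}\ge0.49s.
$$

For an upper bound, sum Lemma 1 with $R=P(t)$ over the slots $t'\in[t:t+\tau-1]$. At most $b$ links that work in slot $t$ are down in slot $t'$. So (4) gives $\mathbb E\langle G(t'),P(t)\rangle\le r(\mathbb E\{f(t)\}+b)$. By Lemma 2 and $g\le1/(400\ell)$,

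$$
\mathbb E\{D(P(t)\|P(t+\tau))\}\le\tau r\Big(\frac s{200\ell}+\frac s\ell+24gs\Big)\le1.065\,\frac{\tau rs}{\ell}.
$$

Comparing the two bounds proves the lemma. ∎

*Proof of Theorem 1.* Let $\xi$ be the minimum in the statement, and suppose that $g\le\xi/51200$. From $T\ge s\Lambda$, $s\ge64$ and $\Lambda>1$, we have

$$
\xi\le1,\qquad \xi T\ge s,\qquad \xi^{-2}\ge\Lambda,\qquad s/\xi\ge\sqrt{\Lambda T}\ge8\Lambda.
$$

In particular $g\le1/2000$. Take $\tau=\lfloor\xi T/64\rfloor\ge\xi T/128$, and let $\ell$ be the largest even integer not exceeding $\min\{s,64/\xi\}$. Then $\ell\tau\le T$ and $g\le\tau/(400T)$. Lemma 4 gives

$$
r\ge\frac{10}{T}\min\Big\{\frac s\xi,\frac{64}{\xi^2}\Big\}.
$$

This minimum is at least $8\Lambda$. It is also at least $\xi\Lambda T/s$, because $\xi^2\le s^2/(\Lambda T)$ and $\xi^3\le s/(\Lambda T)$. Hence

$$
r\ge\max\{80\Lambda/T,\ 10\xi\Lambda/s\}.
$$

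Since $2^{14}g<\xi$, this contradicts Lemma 3. So $g>\xi/51200$. ∎

## V. A Lower Bound for All Algorithms

We return to general $n$ and $m$. For an integer $C\ge0$, put

$$
K=C+k,\qquad\psi=\sqrt{nmK/T}.
$$

**Theorem 2.** Let $s\ge2$ and $\phi(x)=B\sum_ix_i$. For every algorithm, there is a sequence with at most $C$ local changes in $[1:T]$ such that

$$
\mathrm{Gap}([1:T])\ge\frac B{2000}\min\{k,\psi\}.
$$

This holds even if every changed link is counted as a separate change.

*Proof.* Call the $k$ lines on the smaller side of the system *owners*, taking the users if $n=m$. Each owner has $s$ links, and at most one of them is played per slot. Put

$$
J=\lfloor C/(2k)\rfloor+1\ge\frac K{3k},\qquad\tau=\lceil T/J\rceil,\qquad\delta=\frac15\min\{1,\sqrt{s/\tau}\}.
$$

Split the window into at most $J$ blocks of length at most $\tau$. In each block, each owner independently picks one of its links uniformly at random. These *special* links have probability $(1+\delta)/4$, and all others have probability $1/4$. The total number of link changes is at most $2k(J-1)\le C$.

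In a given block, the expected number of distinct endpoints of special links on the other side is $s(1-(1-1/s)^k)\ge0.63k$. One special link per endpoint can be extended to a matching of size $k$. So the expected benchmark is at least $Bk(1+0.63\delta)/4$.

Fix an owner and a block of length $\tau'$. Let $N_j$ count the plays of the owner's $j$-th link in the block. Let $\mathbb E_j$ denote expectation when that link is special, and $\mathbb E_0$ expectation when this owner has no special link in the block. The Bernoulli divergence satisfies $\mathrm{kl}(\frac14,\frac{1+\delta}4)\le\delta^2/3$. By the chain rule and Pinsker's inequality,

$$
\mathbb E_j\{N_j\}\le\mathbb E_0\{N_j\}+\tau'\sqrt{\delta^2\,\mathbb E_0\{N_j\}/6}.
$$

Average over $j$ and use $\sum_jN_j\le\tau'$. The special link is played at most

$$
\tau'\Big(\frac1s+\sqrt{\frac{\delta^2\tau}{6s}}\Big)\le0.6\tau'
$$

times in expectation. So the algorithm's expected utility is at most $Bk(1+0.6\delta)/4$.

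Some realization therefore has gap at least $0.03Bk\delta/4$. Since $\tau\le\max\{1,2T/J\}$, we have $k\delta\ge\frac15\min\{k,\psi/\sqrt6\}$. This gives the stated bound. ∎

## VI. Local MAC Algorithm

Fix $T\ge2$ and put $L=\ln(2nmT^3)$. Let $\mathcal W$ be the set of powers of two in $[1:T]$, including $1$. Let $N_e(w,t)$ and $W_e(w,t)$ count the plays and the observed successes of link $e$ in slots $[t-w:t-1]$. Slots before slot 1 contain no plays. Define

$$
\mathrm{UCB}_e(w,t)=\min\Big\{1,\frac{(\sqrt{W_e(w,t)}+\sqrt L)^2}{N_e(w,t)}\Big\},
$$

with value $1$ if $N_e(w,t)=0$. For a parameter $A>0$, the *index* of link $e$ is

$$
I_e(t)=\max_{w\in\mathcal W}\ \frac w{A+w}\ \min_{v\in\mathcal W,\ v\le w}\mathrm{UCB}_e(v,t). \tag{7}
$$

Let $\Gamma=\{\gamma\in[0,1]^n:\sum_i\gamma_i\le k\}$.

> **Algorithm 1: Local MAC** (parameters $T,A,V$)
>
> Set $Q(1)=0$. In each slot $t$:
>
> 1. Compute the indices (7).
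> 2. Choose $\gamma(t)\in\Gamma$ to maximize $V\phi(\gamma)-\langle Q(t),\gamma\rangle$.
> 3. Play a matching $Y(t)$ that maximizes $\sum_{i,j}Q_i(t)I_{i,j}(t)Y_{i,j}$.
> 4. Put $\hat X_i(t)=\sum_jI_{i,j}(t)Y_{i,j}(t)$ and $Q(t+1)=[Q(t)+\gamma(t)-\hat X(t)]_+$.

**Theorem 3.** Assume A1 and A2. Run Local MAC with $A=2\sqrt{LnmT/K}$ and $V=B^{-1}\sqrt{kT/n}$, where $K=C+k$. On every window of length $T$ with at most $C$ local changes,

$$
\mathrm{Gap}(\mathcal T)\le23\,BL^{3/2}\min\Big\{k,\sqrt{\frac{nm(C+k)}T}\Big\}.
$$

### A. Discussion of Algorithm 1

The minimum in (7) lets recent failures override old successes. The maximum lets a neglected link regain a high index, since a short look-back contains few samples. The factor $w/(A+w)$ limits the cost of this renewed optimism.

The algorithm uses no change detector, restart or randomization. With the last $T$ slots of feedback stored, the indices take $O(nm\log T)$ operations per slot. Each slot also needs one max-weight matching and one concave maximization over $\Gamma$.

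### B. Preliminary Lemmas

Fix a window $\mathcal T$. A *run* of link $e$ is a maximal subinterval of $\mathcal T$ on which $q_e$ is constant. The *age* $\rho_e(t)$ is $t$ minus the first slot of the run containing $t$. We use the bounds $\sum_{j=1}^T1/j\le L$ and $|\mathcal W|+1\le2L$. Lemmas 5–7 hold for any rule that selects $Y(t)$ from the past and private randomness.

Let $\Omega$ be the event that

$$
\Big|\sqrt{W_e(w,t)}-\sqrt{N_e(w,t)q_e(t)}\Big|\le\sqrt L
$$

for all links $e$, all $t\in\mathcal T$ and all $w\le\rho_e(t)$.

**Lemma 5.** We have $\mathbb P\{\Omega^c\}\le1/T$. On $\Omega$, for $w\le\rho_e(t)$ and every $z>0$,

$$
\mathrm{UCB}_e(w,t)\ge q_e(t),\qquad\frac z{1+z}\mathrm{UCB}_e(w,t)\le q_e(t)+\frac{8zL}{N_e(w,t)+1}. \tag{8}
$$

*Proof.* Fix a link and a starting slot in $\mathcal T$. List the outcomes of the link's plays from that slot to the end of its run, and extend the list with independent Bernoulli variables of the same mean $q$. Each play is chosen before its outcome is seen, so the list is i.i.d.

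Let $W$ be the sum of its first $N$ terms. The Chernoff bound and $\mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2$ give

$$
\mathbb P\{|\sqrt W-\sqrt{Nq}|>\sqrt L\}\le2e^{-L}.
$$

A union bound over links, starting slots and $N\in[1:T]$ proves the first claim.

On $\Omega$, we have $\sqrt q\le\sqrt{\mathrm{UCB}}\le\sqrt q+\sqrt{8L/(N+1)}$, including when $N=0$. Now apply $(a+b)^2\le(1+1/z)(a^2+zb^2)$. ∎

**Lemma 6.** On $\Omega$, for all links $e$ and all $t\in\mathcal T$,

$$
I_e(t)\ge\frac{\rho_e(t)}{2A+\rho_e(t)}\,q_e(t).
$$

*Proof.* The claim is trivial at age $0$. Otherwise, take the largest $w\in\mathcal W$ with $w\le\rho_e(t)$, so that $w\ge\rho_e(t)/2$. By (8), the inner minimum in (7) is at least $q_e(t)$. ∎

The next lemma bounds the total overestimate on the slots in which a link is played.

**Lemma 7.** On $\Omega$, for every $z>0$ and every run $\mathcal R$ of a link $e$,

$$
\sum_{t\in\mathcal R}Y_e(t)\Big[\frac z{1+z}I_e(t)-q_e(t)\Big]\le\frac{8L^2|\mathcal R|}A+16zL^3.
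$$

*Proof.* Let $t_0$ be the first slot of the run, and let $t_1<t_2<\cdots$ be the plays of $e$ in the run. Put $d_j=t_j-t_{j-1}\ge0$. For each play, let $w$ attain the maximum in (7).

**Case 1: $w\le\rho_e(t_j)$.** Write $N=N_e(w,t_j)$. Applying (8) with $w/A$ in place of $z$ gives

$$
I_e(t_j)-q_e(t_j)\le\frac{8L}A\cdot\frac w{N+1}.
$$

The look-back lies inside the run and contains exactly $N$ plays, so it starts no earlier than $t_{j-N-1}$. Therefore

$$
\frac w{N+1}\le\frac{d_{j-N}+\cdots+d_j}{N+1}\le\sum_{l=1}^j\frac{d_l}{j-l+1}.
$$

Summed over all $j$, the right side is at most $L\sum_ld_l\le L|\mathcal R|$. These plays contribute at most $8L^2|\mathcal R|/A$.

**Case 2: $w>\rho_e(t_j)$.** A play at age $0$ contributes at most $z$. Otherwise, the age lies in $[v:2v-1]$ for some $v\in\mathcal W$. Since $v\le w$, we have $I_e(t_j)\le\mathrm{UCB}_e(v,t_j)$.

The look-back of length $v$ contains all earlier plays in the same age range. By (8), the $l$-th play in this range contributes at most $8zL/l$. So each range contributes at most $8zL^2$, and the total is at most $z+8zL^2|\mathcal W|\le16zL^3$. ∎

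Put

$$
\bar x=\frac1T\sum_{t\in\mathcal T}\mathbb E\{X(t)\},\qquad\hat x=\frac1T\sum_{t\in\mathcal T}\mathbb E\{\hat X(t)\}.
$$

Let $\nu_i$ be the total number of runs of the links of user $i$. Sum Lemma 7 over these runs and take expectations. The event $\Omega^c$ adds at most $z/T$, so

$$
\frac z{1+z}\hat x_i\le\bar x_i+\zeta_i,\qquad\text{where }\ \zeta_i=\frac{8L^2m}A+\frac{17zL^3\nu_i}T. \tag{9}
$$

### C. Analysis of the Algorithm

**Lemma 8.** If $BV=\sqrt{kT/n}\ge1$, then

$$
\phi(\hat x)\ge\frac1T\sum_{t\in\mathcal T}\mathbb E\{\phi^{\rm opt}(I(t))\}-5B\sqrt{nk/T}.
$$

*Proof.* If $Q_i(t)>BV$, then $\gamma_i(t)=0$, since otherwise setting that coordinate to zero would improve step 2. Hence $Q_i(t)\le BV+1\le2BV$ for all $t$.

Let $x^\circ\in\Gamma$ be an optimal throughput vector in (3) for the matrix $I(t)$. Step 3 gives $\langle Q(t),\hat X(t)\rangle\ge\langle Q(t),x^\circ\rangle$. Comparing $\gamma(t)$ with $x^\circ$ in step 2 then gives

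$$
\langle Q(t),\gamma(t)-\hat X(t)\rangle\le V\big[\phi(\gamma(t))-\phi^{\rm opt}(I(t))\big].
$$

Since $\|\gamma(t)-\hat X(t)\|_2^2\le2k$, the queue update implies

$$
\tfrac12\|Q(t+1)\|_2^2-\tfrac12\|Q(t)\|_2^2\le k+V\big[\phi(\gamma(t))-\phi^{\rm opt}(I(t))\big].
$$

Let $\bar\gamma$ be the average of $\gamma(t)$ over the window. Summing and using concavity, we get

$$
\frac1T\sum_{t\in\mathcal T}\phi^{\rm opt}(I(t))\le\phi(\bar\gamma)+\frac kV+\frac{2nB^2V}T.
$$

The queue update also gives $\bar\gamma_i\le\frac1T\sum_{t\in\mathcal T}\hat X_i(t)+2BV/T$. By A1, replacing $\bar\gamma$ with the average of $\hat X(t)$ costs at most another $2nB^2V/T$. Take expectations, apply Jensen's inequality, and substitute $V$. ∎

The next lemma is where the locality of the changes matters.

**Lemma 9.** Suppose that $A\ge1$ and the window has at most $C$ local changes. Then $\sum_i\nu_i\le sK$, and on $\Omega$,

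$$
\sum_{t\in\mathcal T}\big[\phi^{\rm opt}(q(t))-\phi^{\rm opt}(I(t))\big]\le2BAKL.
$$

*Proof.* Record each local change as an *event*, consisting of a slot and a line. Add $k$ events in slot $T_0$ whose lines cover all links. There are at most $K$ events. Every run of a link starts at an event whose line contains that link. A line has at most $s$ links, which proves the first claim.

Evaluate an optimizer of (3) for $q(t)$ under the matrix $I(t)$. By A1 and Lemma 6,

$$
\phi^{\rm opt}(q(t))-\phi^{\rm opt}(I(t))\le B\max_M\sum_{e\in M}\frac{2A}{2A+\rho_e(t)},
$$

where $M$ ranges over matchings. Charge each $e\in M$ to an event that started its current run. Two links of a matching never share a line, so each event is charged at most once per slot. An event in slot $t'$ is therefore charged at most

$$
\sum_{t\in\mathcal T,\ t\ge t'}\frac{2A}{2A+t-t'}\le2AL
$$

in total. Summing over the events completes the proof. ∎

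*Proof of Theorem 3.* By A1, the gap is always at most $Bk$. Put $z=k/(4L^{3/2}\psi)$. If $z<1$, this trivial bound proves the theorem. Otherwise $T\ge sK/k\ge s$, which implies $BV\ge1$ and $A\ge1$.

By (9), A1 and $\sum_i\hat x_i\le k$,

$$
\phi(\hat x)-\phi(\bar x)\le B\Big(\frac kz+\sum_i\zeta_i\Big).
$$

Combine this with Lemmas 8 and 9. In the latter, the event $\Omega^c$ adds at most $Bk/T$ to the time average. We obtain

$$
\frac{\mathrm{Gap}(\mathcal T)}B\le\frac{2AKL}T+\frac{8L^2nm}A+\frac kz+\frac{17zL^3sK}T+5\sqrt{\frac{nk}T}+\frac kT.
$$

Each of the first three terms equals $4L^{3/2}\psi$. The fourth equals $\frac{17}4L^{3/2}\psi$. The last two total at most $6\psi$. The sum is at most $23L^{3/2}\psi$. ∎

## VII. Special Cases

The example in Theorem 2 may change the same user many times. This section treats staggered windows, for sum throughput and for the proportionally fair utility of [1].

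**Theorem 4.** Let $s\ge2$. Let $\mathrm{Gap}^*$ be the infimum, over algorithms, of the worst-case gap on staggered windows of length $T$.

1. If $\phi(x)=\sum_ix_i$ and $T\ge6s^2/m$, then
$$
\frac n{1000}\sqrt{\frac mT}\le\mathrm{Gap}^*\le40L^{3/2}\,n\sqrt{\frac mT}.
$$
2. If $\phi(x)=\sum_i\ln(1+\beta x_i)$ with $\beta\ge1$, and $T\ge6\beta s^2/m$, then
$$
\frac n{1000}\sqrt{\frac{\beta m}T}\le\mathrm{Gap}^*\le33L^{3/2}\,n\sqrt{\frac{\beta m}T}.
$$

For the same range of $T$, Theorems 2 and 3 with $C=0$ give the sum-throughput rate $k\sqrt{s/T}$ on frozen windows. So, up to logarithms, staggered changes cost nothing when $n\le m$ and cost a factor $\sqrt{n/m}$ when $n>m$. In part 2 the gap grows as $\sqrt\beta$, although the Lipschitz constant is $\beta$.

### A. Lower Bounds

**Lemma 10.** Let $s\ge2$ and $\phi(x)=\sum_iu(x_i)$, where $u$ is concave, nondecreasing and differentiable, and $u(0)=0$. Suppose that $a/2\le u'\le a$ on $[0,6p]$, where $p\le1/6$ and $pT\ge s^2/m$. Then every algorithm has gap at least $\frac{an}{392}\sqrt{pm/T}$ on some staggered window of length $T$.

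*Proof.* Put $J=\lceil48\sqrt{pT/m}\rceil$ and $\tau=\lceil T/J\rceil$. Then

$$
J\le49\sqrt{pT/m},\qquad mJ\ge48s,\qquad12(1+6p\tau)\le24+72pT/J\le mJ. \tag{10}
$$

Split $[1:T]$ into $J$ blocks, possibly empty, of length at most $\tau$. The $k$ *home links* $(i,i)$ have probability $p$. All other links have probability $0$, apart from the following *pulses*.

Independently, each user does nothing with probability $1/2$, and otherwise picks a channel and a block uniformly at random. If the chosen link is not a home link, its probability is $6p$ during the chosen block. Every realization is staggered.

*The algorithm's utility.* Let $Z_i$ and $W_i$ count the plays and successes of user $i$ on non-home links. The posterior law of the pulses is a product over users. Until user $i$ succeeds on a non-home link, its non-home observations have likelihood $1$ if it has no pulse, and at most $1$ otherwise. So any given channel-block pair has posterior probability at most $1/(mJ)$.

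Such a first success therefore occurs with probability at most $6p\,\mathbb E\{Z_i\}/(mJ)$. It is followed by at most $6p\tau$ further non-home successes in expectation. By (10),

$$
\mathbb E\{W_i\}\le\frac{6p(1+6p\tau)}{mJ}\,\mathbb E\{Z_i\}\le\frac p2\,\mathbb E\{Z_i\}.
$$

At most $k$ links are played per slot, so the home links are played at most $kT-\sum_iZ_i$ times. Bound $u$ by its tangent at $p$ for users with a home link, and by its tangent at $0$ for the others. Averaged over the pulses, the algorithm's utility is at most

$$
ku(p)+\frac aT\sum_i\Big(\mathbb E\{W_i\}-\frac p2\mathbb E\{Z_i\}\Big)\le ku(p).
$$

*The benchmark.* In a given slot, consider the pulsing links that share their channel with no other pulsing link. They form a matching, whose expected size is at least

$$
(nm-k)\cdot\frac1{2mJ}\Big(1-\frac n{2mJ}\Big)\ge\frac n{8J}.
$$

Each of them displaces at most two home links, for a gain of at least $u(6p)-2u(p)\ge ap$. The expected benchmark is thus at least $ku(p)+apn/(8J)$. By (10), some realization has the claimed gap. ∎

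### B. Proof of Theorem 4

The lower bounds follow from Lemma 10, with $(a,p)=(1,1/6)$ in part 1 and $(a,p)=(\beta,1/(6\beta))$ in part 2. The upper bound in part 1 is Theorem 3 with $C=2n$, since then $K\le3n$.

For the upper bound in part 2, use the indices (7) with $A=\sqrt{L\beta mT}$. In each slot, solve (3) for the matrix $I(t)$ and play a random matching whose mean is the optimizer. Define $\hat X(t)$ and $\hat x$ as before. Jensen's inequality gives

$$
\phi(\hat x)\ge\frac1T\sum_{t\in\mathcal T}\mathbb E\{\phi^{\rm opt}(I(t))\}.
$$

Let $u(x)=\ln(1+\beta x)$, which satisfies $u(\lambda x)\ge u(x)+\ln\lambda$ for $\lambda\in(0,1]$. Let $\rho_i(t)$ be the smallest age among the links of user $i$. Work on $\Omega$, and evaluate an optimizer for $q(t)$ under $I(t)$. By Lemma 6, user $i$ loses at most $2A/\rho_i(t)$ in utility if $\rho_i(t)\ge1$. It loses at most $\ln(1+\beta)$ in any case.

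In a staggered window, $\rho_i(t)$ takes each value at most three times. Including the contribution of $\Omega^c$, we get

$$
\frac1T\sum_{t\in\mathcal T}\big[\phi^{\rm opt}(q(t))-\mathbb E\{\phi^{\rm opt}(I(t))\}\big]\le\frac nT\big(6AL+4\ln(1+\beta)\big).
$$

By (9), $u(\hat x_i)\le u(\bar x_i)+1/z+\beta\zeta_i$. Since $\nu_i\le3m$,

$$
\frac{\mathrm{Gap}(\mathcal T)}n\le\frac{6AL}T+\frac{8\beta L^2m}A+\frac1z+\frac{51\beta zL^3m}T+\frac{4\ln(1+\beta)}T.
$$

Put $h=\sqrt{\beta m/T}\le1$ and $z=1/(7L^{3/2}h)$. The five terms are at most $6$, $8$, $7$, $51/7$ and $4$ times $L^{3/2}h$, respectively. Their sum is less than $33L^{3/2}h$. ∎

## VIII. Conclusions

The interval guarantee of [1] extends to windows in which users and channels change at different times. Up to logarithms, the minimax gap is unaffected by $O(\min\{n,m\})$ local changes. Beyond that, it grows as the square root of their number until it reaches the trivial bound. Under the conditions of Theorem 1, Adaptive MAC misses this rate by a polynomial factor for every step size, while a max-weight rule with per-link indices attains it.

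Three questions remain. Local MAC needs an upper bound on the number of local changes, and we do not know whether this is necessary. Its bound carries a factor $\log^{3/2}(nmT)$, which is larger than the logarithmic factor of [1] on frozen windows and may not be optimal. Finally, Theorem 1 concerns Adaptive MAC only, and does not cover the closed-form algorithm of [1].

## References

[1] M. Wijewardena, M. J. Neely, and H. Luo, "Automatic link selection in multi-channel multiple access with link failures," arXiv:2501.14971.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[3] A. Garivier and E. Moulines, "On upper-confidence bound policies for non-stationary bandit problems," arXiv:0805.3415.

[4] H. Zhou, L. Wang, L. R. Varshney, and E.-P. Lim, "A near-optimal change-detection based algorithm for piecewise-stationary combinatorial semi-bandits," arXiv:1908.10402.

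[5] W. Chen, L. Wang, H. Zhao, and K. Zheng, "Combinatorial semi-bandit in the non-stationary environment," *UAI*, 2021.

[6] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," *COLT*, 2021.

[7] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," *AISTATS*, 2015.

[8] L. Besson, E. Kaufmann, O.-A. Maillard, and J. Seznec, "Efficient change-point detection for tackling piecewise-stationary bandits," *J. Mach. Learn. Res.*, 2022.

[9] B. Nourani-Koliji, S. Bilaj, A. Rezaei Balef, and S. Maghsudi, "Piecewise-stationary combinatorial semi-bandit with causally related rewards," *ECAI*, 2023.

[10] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," *COLT*, 2019.

[11] J. Seznec, P. Ménard, A. Lazaric, and M. Valko, "A single algorithm for both restless and rested rotting bandits," *AISTATS*, 2020.

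[12] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*, Morgan & Claypool, 2010.

[13] S. Agrawal and N. R. Devanur, "Bandits with concave rewards and convex knapsacks," *ACM EC*, 2014.
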